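# Unit-Cost Spanning Tree Maintenance Has No Constant-Factor Approximation unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once every shuttering of a construction site has a fixed list of walls, minimizing junctions amounts, up to a constant factor, to keeping changing groups of items connected with few new edges. We prove that, when junctions are restricted to the edges of a given compatibility graph, this problem is NP-hard to approximate within any constant, and that its linear relaxation has gap $\Omega(\log^* n)$. The hardness carries over to maintaining a spanning tree when each new edge costs one. Our tool is a way of sweeping a graph of high degree so that the edges present at any time form a forest. It also shows that keeping the out-degrees of a dynamic forest below a constant can require $\Omega(2^{\log^* n})$ edge flips per update, even offline. For formwork ordering without compatibility restrictions, we obtain only APX-hardness and an $O(\log n)$ ratio.

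**Keywords.** Formwork Ordering, Multistage Spanning Tree, Inapproximability, Graph Covers, Dynamic Orientation

## 1. Introduction

A concrete wall is framed by a chain of shutterings. Each junction in this chain takes crane time, unless it is inherited from an earlier wall. Benoist [3] introduced the problem of minimizing these junctions and separated its flow aspect from its ordering aspect. He asked how difficult the ordering is once each shuttering has a fixed list of walls. His NP-hardness proof uses interchangeable shutterings and does not address approximation.

With fixed lists, ordering is essentially a connectivity problem. Each day the shutterings form groups, each group must be held together by a tree of junctions, and only new junctions are paid for. This is a case of the multistage spanning tree problem of Gupta, Talwar and Wieder [7]. They gave logarithmic approximations, including a ratio $O(\log n)$ when all edges have the same acquisition cost. They also proved logarithmic hardness, but their reduction relies on edges that cost nothing to acquire. With unit costs it breaks down, because testing one covering constraint costs as much as the edge that satisfies it. One could therefore hope for a constant ratio.

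We prove that no such ratio exists unless P = NP (Theorem 2). This holds even when the graph of admissible junctions is fixed and only the groups change. The linear relaxation has an unbounded gap as well (Theorem 3). To our knowledge, no superconstant lower bound was known for spanning trees with unit costs.

The main tool also settles a question on dynamic graphs. Brodal and Fagerberg [4] maintain an orientation of a dynamic forest with constant out-degree and $O(\log n)$ amortized flips. Kowalik [10] obtains $O(1)$ amortized flips with out-degree $O(\log n)$, and He, Tang and Zeh [9] interpolate between the two. We show that both quantities cannot be constant (Theorem 1). We know of no earlier proof of this.

Our constructions use a compatibility graph that is not complete. They do not decide whether Benoist's ordering problem itself has a constant ratio.

Section 2 defines the problems and relates them. Section 3 builds the sweep, and Section 4 applies it to orientations. Section 5 proves inapproximability, and Section 6 treats the relaxation. The APX-hardness of ordering is proved in the appendix.

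## 2. The ASSEMBLY problem

### 2.1. Assembly model

NAME: ASSEMBLY

INSTANCE: A simple graph $G$ on $n$ shutterings (the compatible pairs), and for each day $t=1,\dots,T$ a partition of the shutterings into *assemblies*, each connected in $G$.

GOAL: Choose sets $J_t$ of edges of $G$ whose connected components are the assemblies of day $t$, minimizing $\sum_t|J_t\setminus J_{t-1}|$, where $J_0=\emptyset$.

An edge is *usable* on day $t$ if its ends lie in the same assembly. A solution can be made acyclic at no extra cost: each day, keep the part of the previous forest that lies in $J_t$ and extend it inside $J_t$.

We give each assembly one *head*. On day 0 every shuttering is alone and is a head. On day $t$ an assembly keeps one head of day $t-1$ if it contains any, and otherwise takes an arbitrary head. An assembly containing $j$ former heads meets at least $j$ former assemblies, so it needs at least $j-1$ new junctions. Hence:

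$$\text{the total number of dismissed heads is at most the cost of any solution.}\tag{1}$$

### 2.2. Reduction to TREE MAINTENANCE

NAME: TREE MAINTENANCE

INSTANCE: A simple graph, and for each day a connected spanning subgraph of available edges.

GOAL: Choose spanning trees $B_t$ of available edges, minimizing $\sum_t|B_t\setminus B_{t-1}|$, where $B_0=\emptyset$.

This is the graphic case of [7] with acquisition costs 1 and holding costs in $\{0,\infty\}$.

**Proposition 1.** *An $\alpha$-approximation for TREE MAINTENANCE gives a $4\alpha$-approximation for ASSEMBLY.*

**Proof.** Discard the shutterings that are always alone. The optimum $a$ of ASSEMBLY then satisfies $n\le 2a$. Add a root vertex. On day $t$, make available the usable edges and the edges from the root to the heads.

Removing the root from a sequence of spanning trees leaves a solution of ASSEMBLY that costs no more. Conversely, an acyclic optimal solution extends to spanning trees. By (1) this buys at most $n+a$ root edges, so the total cost is at most $4a$. ■

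### 2.3. Ordering problem

NAME: FORMWORK ORDERING

INSTANCE: Walls, each with a day, and for each shuttering a list of walls on increasing days.

GOAL: Order the shutterings of each wall so as to minimize the number of unsaved junctions. A junction is a pair $(x,y)$ with $x$ immediately left of $y$. It is *saved* if $x$ and $y$ have the same previous wall and $x$ was immediately left of $y$ there.

**Proposition 2.** *An $\alpha$-approximation for ASSEMBLY with $G$ complete gives a $10\alpha$-approximation for FORMWORK ORDERING.*

**Proof.** Put two shutterings in the same assembly on day $t$ if they are on the same wall, or if both are idle with the same previous wall and the same next wall. All other shutterings are alone.

$\Rightarrow$: Take an ordering of cost $c$. Order each assembly as on its current or previous wall, and join consecutive shutterings. On a wall, only unsaved junctions give new edges.

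An idle assembly going from $w'$ to $w$ consists of some number $j$ of maximal runs of $w'$. It needs $j-1$ new edges, on its first idle day. The leftmost shuttering of each run has no saved junction on its left on $w$. Summed over the assemblies going to $w$, these new edges are therefore no more numerous than the unsaved junctions of $w$. The total cost is at most $2c$.

$\Leftarrow$: Take an acyclic solution of cost $c$. View edges as transpositions, and let $\pi_t$ be the product of $J_t$ in a fixed order of all pairs. Since $J_t$ is a forest, the cycles of $\pi_t$ are the assemblies [5]. Inserting or deleting a factor multiplies the product by a transposition, which changes it at two points. There are at most $2c$ insertions and deletions.

Order each wall along its cycle, starting at its head. Call $(x,\pi_t(x))$ *linked* on day $t$ if $\pi_t(x)$ is not a head. By (1), pairs become linked at most $4c+c$ times in total. While a pair stays linked, its shutterings stay in a common assembly, so all its junctions but the first are saved. The ordering costs at most $5c$. ■

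Together with the randomized $O(\log n)$-approximation of [7], these propositions give the same order of ratio for FORMWORK ORDERING.

## 3. Staggered schedules

### 3.1. Definition

Graphs in this section are finite and loopless, and may have parallel edges. The distance between two edges is their distance in the line graph.

A graph homomorphism is *locally injective* if it sends the edges at each vertex to distinct edges. It is a *cover* if it sends them bijectively onto the edges at the image vertex. A locally injective map sends a path or a cycle to a walk whose consecutive edges differ. In a forest, such a walk is a path. In particular, the preimage of a forest is a forest.

A *staggered schedule of depth $r$* gives each edge $e$ nonnegative integers $\theta_0(e),\dots,\theta_r(e)$ such that:

i. $\theta_j(e)<\theta_{j+1}(f)$ whenever $j<r$ and $e,f$ are equal or share a vertex;

ii. for every integer $t$, the edges with $\theta_0(e)\le t\le\theta_r(e)$ form a forest.

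Thus each edge lives through $r$ phases, in step with all its neighbours, and yet no cycle is ever present.

**Proposition 3.** *For every $s\ge0$, every graph with $m_0$ edges has a cover with a staggered schedule of depth $2^s-1$. This cover has $m_s$ edges, where $m_{i+1}=m_i2^{m_i}$.*

We iterate a binary cover. Such covers are a classical way to increase girth (see for instance [2]). What we add is an ordering of their edges.

### 3.2. Doubling step

A *ranking* numbers the edges from 1 to $m$. Let $\mathrm{rk}(e)$ be the number of $e$, and let $\mathrm{top}_j(e)$ be the largest rank within distance $j$ of $e$. The ranking is *$r$-thick* if, for every $i$, the set

$$F_i=\{e:\mathrm{rk}(e)\le i\le \mathrm{top}_r(e)\}$$

is a forest. Every ranking is 0-thick.

**Proposition 4.** *A graph with $m$ edges and an $r$-thick ranking has a cover with $2^m$ sheets and a $(2r+1)$-thick ranking.*

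**Proof.** The vertices of the cover are the pairs $(v,z)$ with $z\in\{0,1\}^m$. An edge $uv$ of rank $i$ lifts to the edges joining $(u,z)$ to $(v,z')$, where $z'$ is $z$ with digit $i$ flipped. The *position* of $(v,z)$ is $\sum_i z_i2^{i-1}$.

For a lift $\tilde e$ of $e$, let $I(\tilde e)$ be the smallest interval containing the positions of the ends of all edges within distance $r$ of $\tilde e$. These edges only flip digits up to $\mathrm{top}_r(e)$. Therefore:

$$\text{every integer of }I(\tilde e)\text{ agrees with both ends of }\tilde e\text{ on the digits above }\mathrm{top}_r(e).\tag{2}$$

We claim that for every integer $t$, the edges $\tilde e$ with $t\in I(\tilde e)$ form a forest. Suppose they contain a cycle, and let $i$ be the largest rank in its projection. Digit $i$ is flipped a positive even number of times along the cycle. So the cycle has a section with three properties:

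- it begins and ends with two distinct lifts of the edge of rank $i$;
- its inner edges project to ranks below $i$;
- its inner vertices all differ from $t$ in digit $i$.

By (2), each inner edge projects to an edge $e$ with $\mathrm{top}_r(e)\ge i$. Hence the whole section projects into the forest $F_i$, and its projection is a path. But this projection uses the edge of rank $i$ twice. The claim follows.

Now rank the lifted edges by increasing $\min I(\tilde e)$, breaking ties arbitrarily. Fix a rank $i'$, and let $t$ be the left end of the interval of the edge with that rank. Suppose $\tilde e$ has rank at most $i'$ and lies within distance $2r+1$ of an edge $\tilde f$ of rank at least $i'$. Then $\min I(\tilde e)\le t\le\min I(\tilde f)$.

Some edge within distance $r$ of $\tilde e$ shares a vertex with some edge within distance $r$ of $\tilde f$. So $I(\tilde e)$ and $I(\tilde f)$ intersect, which gives $t\in I(\tilde e)$. By the claim, all such edges $\tilde e$ form a forest. ■

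**Proof of Proposition 3.** Applying Proposition 4 $s$ times gives an $r$-thick ranking with $r=2^s-1$. Set

$$\theta_j(e)=(r+1)\,\mathrm{top}_j(e)+j .$$

If $e$ and $f$ are equal or share a vertex, then $\mathrm{top}_j(e)\le\mathrm{top}_{j+1}(f)$, which gives (i). If $\theta_0(e)\le t\le\theta_r(e)$, then $e\in F_i$ for $i=\lfloor t/(r+1)\rfloor$, which gives (ii). ■

Since $4m_{i+1}\le2^{4m_i}$, we have

$$\log^*(4m_s)\le s+\log^*(4m_0).\tag{3}$$

## 4. Orientation problem

NAME: FOREST ORIENTATION

INSTANCE: An integer $d\ge1$ and a sequence of edge insertions and deletions on $n$ vertices. The graph is initially empty and is a forest after each update.

GOAL: Orient the forest after each update with all out-degrees at most $d$, minimizing the number of flips of existing edges. The whole sequence is known in advance.

**Theorem 1.** *For all $d\ge1$ and $n\ge2$, some nonempty sequence, ending with the empty graph, requires on average at least*

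$$\tfrac14\left(2^{\log^*n-\log^*(16d)-1}-1\right)$$

*flips per update. For fixed $d$ this is $\Omega(2^{\log^*n})$.*

**Proof.** Apply Proposition 3 to two vertices joined by $4d$ parallel edges. The cover is $4d$-regular, with $n_s$ vertices and $m_s=2dn_s$ edges. Take the largest $s$ with $n_s\le n$ and add isolated vertices. By (3), $s\ge\log^*n-\log^*(16d)-1$. Let $r=2^s-1$.

Let each edge $e$ be present from time $\theta_0(e)$ to time $\theta_r(e)$. Between consecutive times, perform the deletions first. By (ii) this is a valid sequence of $2m_s$ updates.

Fix $j<r$. For each vertex $v$ of the cover, let $t_v$ be the largest $\theta_j(e)$ over the edges $e$ at $v$. By (i), every such edge satisfies $\theta_j(e)\le t_v<\theta_{j+1}(e)$, so it is present at time $t_v$. At most $d$ of these edges point away from $v$ at that time. Over all vertices, this accounts for at most $dn_s=m_s/2$ edges.

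Every other edge $e=uv$ points to $u$ at time $t_u$ and to $v$ at time $t_v$. It is flipped between these two times, both of which lie in $[\theta_j(e),\theta_{j+1}(e))$. These intervals are disjoint for different $j$, so there are at least $rm_s/2$ flips in total. ■

The sequence can be repeated, so the bound also holds for arbitrarily long sequences.

## 5. Inapproximability

**Theorem 2.** *For every constant $\alpha$, it is NP-hard to approximate ASSEMBLY within a factor $\alpha$. The same holds for TREE MAINTENANCE.*

The idea is to make each element of a hitting set instance a chord over a long path in a forest. Each constraint is an edge of this forest that cannot be used and must be bridged by a chord. A staggered schedule lets us test all the constraints many times, while paying for the forest only once.

### 5.1. Data: a hitting set instance

Let $\tau$ be the minimum size of a vertex set meeting every hyperedge of a hypergraph, and let $\tau^*$ be the fractional optimum. We use the following known result.

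*For every constant $\beta$ there are constants $k,\Delta$ such that approximating $\tau$ within a factor $\beta$ is NP-hard on hypergraphs with hyperedges of size at most $k$ and degrees at most $\Delta$.*

This is a consequence of the theorem of Dinur, Guruswami, Khot and Regev [6], in its bounded-degree form (see [8]).

Take such a hypergraph, with no isolated vertex and no empty hyperedge. Replace each vertex by three copies lying in the same hyperedges. This changes neither $\tau$ nor $\tau^*$. Call the result $(X,\mathcal H)$, and set

$$\kappa=3k,\quad \chi=\kappa\Delta,\quad K=4\chi,\quad N=2\Delta\chi4^\kappa(\chi+\kappa K),\quad \ell=2N+3,\quad L=4\ell\chi .$$

Summing the fractional covering constraints gives

$$|\mathcal H|\le\Delta\tau^*,\qquad |X|\le\kappa|\mathcal H|\le\chi\tau^*.\tag{4}$$

Colour the hyperedges greedily with $\chi$ colours, so that hyperedges of the same colour are disjoint. Order the vertices of each hyperedge arbitrarily.

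### 5.2. Tracks

Consider the vertices $o,u_0,v_0,u_1,v_1,\dots,u_N,v_N,o'$, in this order. Join $u_a$ to $v_a$ by one edge, called a *bar*. Join every other pair of consecutive vertices by $K$ parallel edges, called *links* and numbered from 1 to $K$. The bars and the links numbered $i$ form a path of $\ell$ edges from $o$ to $o'$.

By Proposition 3, this graph has a cover $D$ with a staggered schedule of depth at least $(2L+3)\ell$. Let $\mu$ be its number of sheets. The lifts of the $K$ paths are called *tracks*. They form a set $P$ of size $K\mu$. Each link of $D$ lies on one track, and each bar lies on $K$ tracks.

The $\mu$ lifts of $u_0v_0$ are the *entry bars*. The other $N\mu$ bars are *inner bars*, and each track contains $N$ of them.

Given sets $B_1,\dots,B_\kappa\subseteq P$, call an inner bar *rich* if each $B_i$ contains at least half of the tracks through it. The next statement is a standard random sparsification.

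**Proposition 5.** *Each inner bar $b$ can be given a colour $c(b)$ and distinct tracks $p_1(b),\dots,p_\kappa(b)$ through $b$ with the following property. For every colour $c$ and all $B_1,\dots,B_\kappa\subseteq P$ with at least $N\mu/(2\Delta)$ rich bars, some inner bar $b$ has $c(b)=c$ and $p_i(b)\in B_i$ for all $i$.*

**Proof.** Make the choices uniformly, and independently for different bars. Fix $c$ and the sets $B_i$. Since $K/2-\kappa\ge K/4$, a rich bar succeeds with probability at least $4^{-\kappa}/\chi$. So all rich bars fail with probability at most

$$\exp\left(-\frac{N\mu}{2\Delta\chi4^\kappa}\right)=e^{-(\chi+\kappa K)\mu}.$$

There are $\chi2^{\kappa K\mu}<e^{(\chi+\kappa K)\mu}$ choices of $c$ and of the sets $B_i$. The union bound concludes. ■

The graph $D$, its schedule and these labels depend only on $k$ and $\Delta$. They can be found in constant time.

### 5.3. Transformation

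**Strands.** For each $x\in X$ and $p\in P$, take a separate copy of track $p$, called the *strand* $(x,p)$. Form a graph $\Gamma$ by identifying bars, together with their ends, as follows.

- For each $x$ and each entry bar $b$, identify the copies of $b$ in the $K$ strands $(x,p)$ with $b\in p$. The resulting edge is a *hinge*. Each strand has exactly one hinge.
- For each inner bar $b$ and each hyperedge $(x_1,\dots,x_j)$ of colour $c(b)$, identify the copies of $b$ in the strands $(x_i,p_i(b))$, $i\le j$. The resulting edge is a *gate*, and these strands are its *members*.

Hyperedges of one colour are disjoint, so no copy of a bar is used twice. Each link of $\Gamma$ belongs to one strand, and the two ends of a strand have degree one. Each vertex meets at most one bar, and its links come from distinct tracks. Thus the projection $\Gamma\to D$ is locally injective.

**Times.** For an edge $f$ of $\Gamma$ and $0\le j\le 2L+3$, let $s_j(f)$ be the value of $\theta_{j\ell}$ at its projection. By (i),

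$$s_j(f)<s_{j+1}(f')\quad\text{whenever }f\text{ and }f'\text{ lie on a common strand.}\tag{5}$$

The first link $f$ of a strand is *present* at time $t$ if $s_1(f)\le t\le s_{2L+2}(f)$. Any other edge $f$ is present if $s_0(f)\le t\le s_{2L+3}(f)$. A gate $f$ is *open* if $s_3(f)\le t\le s_{2L+1}(f)$.

By (ii) and local injectivity, the present edges form a forest $\Phi_t$. By (5), a strand is entirely present whenever its first link is present. Also by (5), all members of an open gate are entirely present.

**Compatibility graph.** Subdivide each edge $f$ of $\Gamma$ by a vertex $w_f$, which splits it into two *half-edges*. Add, for each strand, a *chord* joining its two ends. This is the graph $G$.

**Days.** For each integer $t$ from 0 to the last time of the schedule, create in this order:

- a *regular day*, with forest $\Phi=\Phi_t$;
- for each hinge $q$ and each $g\in[1,L]$ with $s_{2g}(q)=t$, a day with forest $\Phi=\Phi_t-q$, called the $g$-th *release* of $q$.

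On each day, every component of $(V(\Gamma),\Phi)$ gives one assembly. It consists of the vertices of the component, and of $w_f$ for each of its edges $f$ that is not an open gate. Every other vertex $w_f$ is alone.

If a chord is usable, the first link of its strand is present. The strand is then the unique path of $\Phi_t$ between the ends of the chord. Hence:

$$\text{a chord is usable if and only if its whole strand lies in }\Phi.\tag{6}$$

For fixed $k$ and $\Delta$, this instance is built in polynomial time.

### 5.4. Upper bound

Let $\varphi$ be a fractional hitting set of the original hypergraph, with values in $[0,1]$, and extend it to the three copies of each vertex. Give weight 1 to each half-edge and weight $\varphi(x)$ to the chord of $(x,p)$.

**Proposition 6.** *On every day, the usable edges across any cut of any assembly have total weight at least 1.*

**Proof.** Suppose that no usable half-edge crosses the cut. Then the cut splits a component of $\Phi$, and the only edges of this component that cross it are open gates. Root the component, and take a crossing gate $f$ of maximum depth. Let $v$ be its upper end.

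The chords of the members of $f$ have total weight at least 3, and each weighs at most 1. We discard at most two members:

- the member through the hinge released that day, if any. There is at most one, because the strands through a hinge have the same $x$, whereas the members of a gate have distinct $x$;
- the member through the parent edge of $v$, if any. There is at most one, because this edge is a link.

Each remaining member lies in $\Phi$, so its chord is usable. Its highest vertex is $v$. Its edges are $f$, one link at $v$, and edges deeper than $f$. Of these only $f$ crosses the cut, so the chord crosses the cut. The remaining chords weigh at least 1. ■

With $\varphi=1$, this shows that the assemblies are connected in $G$, so the instance is valid.

We now count how often edges become usable. A half-edge does so at most twice, except that the half-edges of a hinge do so at most $L+1$ times. The graph $\Gamma$ has at most $\ell|X||P|$ edges, of which $|X||P|/K$ are hinges. By (4), half-edges contribute at most

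$$4\ell|X||P|+2L|X||P|/K\le 2L|P|\tau^*.\tag{7}$$

A chord becomes usable at most $L+1\le2L$ times.

Let $\varphi$ be a minimum integral hitting set, and let $J_t$ consist of all usable edges of weight 1. This is a solution by Proposition 6, and it involves $3\tau|P|$ chords. Therefore

$$\mathrm{OPT}\le 2L|P|\tau^*+6L|P|\tau\le 8L|P|\tau.\tag{8}$$

### 5.5. Lower bound

**Proposition 7.** *Every solution costs at least $L|P|\tau/4$.*

**Proof.** For $g\in[1,L]$, let $Y_g$ be the set of strands whose chord enters the solution after the $g$-th release of their hinge, and before its next release if there is one. The cost is at least $\sum_g|Y_g|$. We fix $g$ and show that $|Y_g|\ge|P|\tau/4$.

*Every gate has a member in $Y_g$.* A gate $f$ is open on the regular day of time $t=s_{2g+1}(f)$. Deleting $f$ from $\Phi_t$ defines a cut of its assembly, and no usable half-edge crosses this cut. By (6), only chords of members of $f$ can cross it. So the solution contains such a chord on that day.

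Let $q$ be the hinge of this member. By (5), $s_{2g}(q)<t<s_{2g+2}(q)$. By (6), the chord was not usable at the $g$-th release of $q$. Hence the member belongs to $Y_g$.

*Majority sets.* For an inner bar $b$, let $M_b$ be the set of $x\in X$ such that $(x,p)\in Y_g$ for more than half of the tracks $p$ through $b$. Fix a hyperedge $h=(x_1,\dots,x_j)$. Put

$$B_i=\{p:(x_i,p)\notin Y_g\}\ \text{ for } i\le j,\qquad B_i=P\ \text{ for } i>j.$$

A bar $b$ is rich exactly when $M_b$ misses $h$. If at least $N\mu/(2\Delta)$ bars were rich, Proposition 5, applied to the colour of $h$, would give a gate with no member in $Y_g$. So $M_b$ misses $h$ for less than a fraction $1/(2\Delta)$ of the inner bars.

By (4), the sets $M_b$ therefore miss on average at most $|\mathcal H|/(2\Delta)\le\tau/2$ hyperedges. Adding one vertex per missed hyperedge turns $M_b$ into a hitting set. So the average of $|M_b|$ is at least $\tau/2$.

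Finally, each track contains $N$ inner bars, whence

$$N|Y_g|\ \ge\ \frac K2\sum_b|M_b|\ \ge\ \frac K2\cdot N\mu\cdot\frac\tau2\ =\ \frac{N|P|\tau}{4}.\quad■$$

**Proof of Theorem 2.** Suppose an $\alpha$-approximation returns a solution of cost $c$. By (8) and Proposition 7,

$$\tau\le \frac{4c}{L|P|}\le32\alpha\tau .$$

This is NP-hard to achieve when $k$ and $\Delta$ are chosen for $\beta=32\alpha$. The statement for TREE MAINTENANCE follows from Proposition 1. ■

## 6. Linear relaxation

The natural relaxation of ASSEMBLY has variables $y_t(e)\ge0$, which vanish when $t=0$ or when $e$ is not usable on day $t$. For every partition of an assembly of day $t$ into $j$ parts, the edges between the parts must have $y_t$-weight at least $j-1$. The objective is

$$\sum_{t,e}\max\{0,\ y_t(e)-y_{t-1}(e)\}.$$

**Theorem 3.** *On an infinite family of instances with $n$ shutterings, the optimum of ASSEMBLY exceeds that of this relaxation by a factor $\Omega(\log^*n)$.*

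**Proof.** In Section 5.4, take for $\varphi$ an optimal fractional hitting set. Let $y_t$ be twice the resulting weight on the usable edges. By Proposition 6, every cut of an assembly has weight at least 2. A partition into $j\ge2$ parts then has weight at least $j$, so $y$ is feasible.

By (7), its cost is at most $2(2L|P|\tau^*+6L|P|\tau^*)=16L|P|\tau^*$. By Proposition 7, the gap is at least $\tau/(64\tau^*)$.

Apply this to the hypergraph of all $k$-subsets of a set of size $2k$. Here $\tau=k+1$, $\tau^*\le2$ and $\Delta\le4^k$, so the gap is at least $k/128$. All the constants of Section 5.1 are $2^{O(k)}$, so Proposition 3 is used with $s=O(k)$. By (3), $\log^*n=O(k)$. ■

## 7. Conclusion

We have shown that unit costs do not make spanning tree maintenance approximable within a constant, unless P = NP. This remains true when the compatibility graph is fixed and only the assemblies change. The staggered schedules behind this result also show that constant out-degree and a constant amortized number of flips are incompatible, already on forests.

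For FORMWORK ORDERING we have APX-hardness and an $O(\log n)$ ratio, and the existence of a constant ratio remains open. It cannot come from a general algorithm for ASSEMBLY or TREE MAINTENANCE unless P = NP. A proof through these problems would have to use more, such as the fact that any two shutterings of a wall may be joined.

## Appendix: Hardness of FORMWORK ORDERING

**Proposition 8.** *FORMWORK ORDERING is APX-hard, even with four days and at most six shutterings per wall.*

**Proof.** MAX CUT is APX-hard on cubic graphs [1]. Take a cubic graph with $\nu$ vertices. For each vertex $v$, create shutterings $v_1,\dots,v_6$, and assign the pairs $(v_1,v_2)$, $(v_3,v_4)$, $(v_5,v_6)$ to its three edges. The walls are as follows.

- Day 1: $\{v_2,v_3\}$ and $\{v_4,v_5\}$ for each vertex $v$.
- Day 2: $\{v_1,\dots,v_6\}$ for each vertex $v$.
- Day 3: $\{a,b,c,d\}$ for each edge whose assigned pairs are $(a,b)$ and $(c,d)$.
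- Day 4: $\{b,d\}$ for each such edge.

There are $13\nu$ junctions. Only five pairs per vertex and one pair per edge can be saved, which makes $13\nu/2$ pairs. The cost is thus $13\nu/2+\lambda$, where $\lambda$ is the number of these pairs that are not saved.

$\Rightarrow$: Given a cut, order the day-2 walls increasingly on one side and decreasingly on the other. For a cut edge, one of the orders $abdc$ and $cdba$ saves all three of its pairs. For an uncut edge, concatenating $(a,b)$ and $(c,d)$ in their day-2 orientations loses at most the day-4 pair. The walls of days 1 and 4 copy the orders of days 2 and 3. So $\lambda$ is at most the number of uncut edges.

$\Leftarrow$: Given an ordering, call a vertex *intact* if its five pairs are saved. Its day-2 wall is then increasing or decreasing, and this defines its side. An edge between intact vertices whose day-4 pair is saved has order $abdc$ or $cdba$, so it is cut. Place the other vertices one at a time, each on the side that cuts at least half of its edges to vertices already placed. Each adds at most one uncut edge. So at most $\lambda$ edges are uncut.

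The optimum is therefore $8\nu$ minus the size of a maximum cut. Since a maximum cut has at least $3\nu/4$ edges, this is an L-reduction. ■
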